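# A short termination proof for improvement function based complete global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schwarze, Stein, Kirst and Rodestock proved that their branch-and-bound method ICGO terminates if its bounding procedures are convergent and monotone, boxes are bisected along a longest edge, a strictly feasible point exists, and the two optimality tolerances differ by more than the loss in optimal value caused by strict feasibility. We give a short and elementary proof under the same assumptions. It shows that each iteration which branches must bisect a member of a fixed finite family of boxes.

The argument also bounds the number of iterations independently of the selection rules, and it extends to infeasible problems.

**Key words:** Spatial branch-and-bound; finite termination; improvement function; complete global optimization.

## 1 Introduction

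Let $X\subseteq\mathbb R^n$ be a nonempty compact box, and let $f,\omega:X\to\mathbb R$ be continuous. We study the possibly nonconvex problem

$$P:\qquad \min_x\ f(x)\quad\text{s.t.}\quad \omega(x)\le 0,\ x\in X.$$

Its feasible set is called $\Omega$, and $\Omega_<:=\{x\in X\mid\omega(x)<0\}$ is its set of Slater points. We put

$$v:=\inf_{x\in\Omega}f(x),\qquad v_<:=\inf_{x\in\Omega_<}f(x)=\inf_{x\in\operatorname{cl}\Omega_<}f(x),$$

with $\inf\emptyset=+\infty$. If both values are finite, we write $\sigma:=v_<-v\ge0$.

The method ICGO of Schwarze, Stein, Kirst and Rodestock [8] encloses all global minimal points of $P$ in a union of boxes. Their main result [8, Th. 4.1] is its finite termination. The purpose of this note is to

- prove this theorem by a short, self-contained argument,
- obtain, under the same assumptions, an iteration bound that holds for all selection rules,
- extend the termination result to infeasible problems.

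Nonconvex constraints make termination delicate, because a branch-and-bound method need not encounter good feasible points. Remedies are studied in [4, 5]. ICGO uses an improvement function, a tool from nonsmooth optimization [1], to decide where to look for such points. As a result it refines two boxes at a time, and its inclusion test involves a third.

The only earlier termination proof for ICGO that we know is the one in [8]. It follows all three sequences of boxes through a hypothetical infinite run. Since these need not be nested, it introduces weakly exhaustive sequences, extends the convergence of bounding procedures to them, and extracts such subsequences by the Star-Comb Lemma of infinite graph theory [2]. It then distinguishes cases according to the limit of the incumbent values. A related method for parametric problems is proposed in [9], whose proofs were not available to us for comparison.

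Our proof examines a single iteration instead. It needs no weakly exhaustive sequences, no Star-Comb Lemma, and no subsequences or limits of iterates or incumbents. Its one lemma says that only finitely many boxes have bounds that differ by a given positive amount. The main step is to fix, before the run, the finitely many boxes whose lower bounds falsely suggest a Slater point below some level $c<v$. Their lower bounds for $\omega$ stay away from zero, and this margin determines an accuracy at which ICGO cannot branch.

Several ingredients are not new. The lemma is the classical bisection argument that also underlies König's lemma [6]. Deducing termination from the accuracy of bounds on small boxes is standard for simpler branch-and-bound methods, see [3, 7]. From [8] we keep the comparison with a nearly optimal Slater point, and the idea of playing the levels $v_<+\varepsilon$ and $v+\varepsilon_{\max}$ against each other. Our margin is a uniform version of the observation in [8] that negative bounds can tend to zero only along infinitely many distinct boxes.

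Section 2 recalls the method, and Section 3 contains the entire termination proof. Section 4 adds some complements, and Section 5 closes with final remarks.

## 2 The branch-and-bound approach

### 2.1 Bounding procedures and partitioning

For $h\in\{f,\omega\}$, bounding procedures assign to each sub-box $B$ of $X$ real numbers with $\ell_h(B)\le h(x)\le u_h(B)$ for all $x\in B$. They are *monotone* if $B'\subseteq B$ implies $\ell_h(B')\ge\ell_h(B)$ and $u_h(B')\le u_h(B)$. They are *convergent* if

$$\lim_k\ell_h(B^k)=\lim_k u_h(B^k)=h(x)$$

for every nested sequence of boxes $B^k$ with $\operatorname{diag}(B^k)\to0$ and common point $x$. Here $\operatorname{diag}$ is the Euclidean length of the diagonal. As $h$ is continuous, this is the notion of convergence from [8, Def. 3.1]. We define the *gap* of a box by

$$g(B):=\max\{u_f(B)-\ell_f(B),\ u_\omega(B)-\ell_\omega(B)\}.$$

**Partitioning rule (PR):** Boxes are bisected at the midpoint of a longest edge.

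Let $\mathcal T$ be the tree with root $X$ in which the children of a box are all of its halves that (PR) permits. Boxes reached along different paths count as different nodes. Each node has at most $2n$ children, and each bisection multiplies the squared diagonal by at most $1-3/(4n)$. The tree contains the boxes of every possible run, however ties between edges are broken.

### 2.2 The algorithm

The improvement function with tolerance $\varepsilon$ is $\psi_\varepsilon(x,s):=\max\{\omega(x),f(x)-f(s)+\varepsilon\}$. On a product $Y\times X'$ of boxes it has the lower bound

$$\ell_{\psi_\varepsilon}(Y,X'):=\max\{\ell_\omega(Y),\ \ell_f(Y)-u_f(X')+\varepsilon\}.$$

The method keeps a working list $\mathcal W$, an output list $\mathcal O$, and the value $\widetilde v$ of the best Slater point found so far. We call the boxes currently in $\mathcal W\cup\mathcal O$ *listed*.

**Algorithm 1 (ICGO, [8]).** The input consists of $P$ and tolerances $\varepsilon_{\max}>\varepsilon\ge\delta\ge0$ and $\delta_{\max}\in(\delta,\varepsilon_{\max}]$. Start with $\mathcal W=\{X\}$, $\mathcal O=\emptyset$ and $\widetilde v=+\infty$. While $\mathcal W\ne\emptyset$, select any $X'\in\mathcal W$ and perform the following iteration.

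1. *Discarding test.* If $\ell_\omega(X')>\delta$ or $\ell_f(X')>\widetilde v+\varepsilon$, discard $X'$ and end the iteration.
2. *Incumbent update.* Choose a listed box $\widehat Y$ that minimizes $\ell_{\psi_\varepsilon}(\cdot,X')$, and any point $\widehat y\in\widehat Y$. If $\omega(\widehat y)<0$, replace $\widetilde v$ by $\min\{\widetilde v,f(\widehat y)\}$. If now $\ell_f(X')>\widetilde v+\varepsilon$, discard $X'$ and end the iteration.
3. *Inclusion test.* If $u_\omega(X')\le\delta_{\max}$ and $\ell_{\psi_{\varepsilon_{\max}}}(Y,X')\ge0$ for all listed $Y$, move $X'$ to $\mathcal O$ and end the iteration.
4. *Branching.* Replace $X'$ by its two halves in $\mathcal W$. If $\widehat Y\ne X'$, also replace $\widehat Y$ by its two halves in the list that contains it.

This is [8, Alg. 1], written in terms of the value $\widetilde v=f(\widetilde y)$ of the incumbent $\widetilde y$. Indeed, incumbents are Slater points, so the test $\max\{\omega(\widetilde y),f(\widetilde y)-\ell_f(X')+\varepsilon\}<0$ used there is the test $\ell_f(X')>\widetilde v+\varepsilon$. Both tests fail as long as there is no incumbent.

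Every point of $X$ lies in a listed or a discarded box, and $\widetilde v$ never increases. Hence, throughout the run,

$$x\in X\text{ lies in no listed box}\quad\Longrightarrow\quad\omega(x)>\delta\ \text{ or }\ f(x)>\widetilde v+\varepsilon. \tag{1}$$

## 3 Proof of convergence

**Lemma 3.1.** *Suppose that the bounding procedures are convergent and monotone. Then for each $t>0$ the number $N(t)$ of nodes $B\in\mathcal T$ with $g(B)\ge t$ is finite.*

*Proof.* If a node has infinitely many descendants with gap at least $t$, then so does one of its finitely many children. Thus $N(t)=\infty$ would yield a path $X=B^0\supseteq B^1\supseteq\cdots$ of nodes that all have such descendants. Monotonicity gives $g(B^k)\ge t$ for all $k$. But $\operatorname{diag}(B^k)\to0$, so convergence gives $g(B^k)\to0$, a contradiction. □

The following result is [8, Th. 4.1], supplemented by an iteration bound.

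**Theorem 3.2.** *Suppose that $\ell_\omega,u_\omega,\ell_f,u_f$ are convergent and monotone, that (PR) is used, that $v$ and $v_<$ are finite, and that $\varepsilon_{\max}>\varepsilon+\sigma$. Then ICGO terminates. It performs at most $3N(\eta/2)+1$ iterations, where $\eta>0$ is any number satisfying (3) and (4) below.*

*Proof.* **Part 1: Choose $\eta$.**

The assumption on the tolerances reads $v_<+\varepsilon-\varepsilon_{\max}<v$. We may therefore fix a Slater point $z$ and a number $c$ with

$$f(z)+\varepsilon-\varepsilon_{\max}<c<v. \tag{2}$$

Consider the family

$$\mathcal C:=\{Y\in\mathcal T\mid \ell_\omega(Y)<0,\ \ell_f(Y)<c\}.$$

Since $c<v$, the continuous function $\max\{\omega,f-c\}$ is positive on $X$ and thus has a minimal value $m>0$. For $Y\in\mathcal C$ and any $y\in Y$ we have $g(Y)\ge\max\{\omega(y),f(y)-c\}\ge m$. So $\mathcal C$ is finite by Lemma 3.1. Consequently, every sufficiently small $\eta>0$ satisfies

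$$\omega(z)\le-\eta,\qquad \ell_\omega(Y)\le-\eta\quad\text{for all }Y\in\mathcal C, \tag{3}$$

$$\delta+\eta\le\delta_{\max},\qquad \varepsilon+\eta\le\varepsilon_{\max},\qquad f(z)+\varepsilon+\eta-\varepsilon_{\max}\le c. \tag{4}$$

**Part 2: Whenever Step 4 is reached, $g(X')+g(\widehat Y)\ge\eta$ holds.**

Suppose that Step 4 is reached with $g(X')+g(\widehat Y)<\eta$, and consider the lists and the value $\widetilde v$ just before branching. As $X'$ was not discarded,

$$\ell_\omega(X')\le\delta\qquad\text{and}\qquad\ell_f(X')\le\widetilde v+\varepsilon. \tag{5}$$

After Step 2 we have $\omega(\widehat y)\ge0$ or $f(\widehat y)\ge\widetilde v\ge\ell_f(X')-\varepsilon$. Together with the minimality of $\widehat Y$, this gives for every listed box $Y$

$$\begin{aligned}0&\le\max\{\omega(\widehat y),\ f(\widehat y)-\ell_f(X')+\varepsilon\}\\&\le\ell_{\psi_\varepsilon}(\widehat Y,X')+g(\widehat Y)+g(X')\ <\ \ell_{\psi_\varepsilon}(Y,X')+\eta.\end{aligned}$$

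By the definition of $\ell_{\psi_\varepsilon}$, this means

$$u_f(X')<\ell_f(Y)+\varepsilon+\eta\qquad\text{for all listed $Y$ with }\ell_\omega(Y)\le-\eta. \tag{6}$$

We use (6) twice. First, we claim that

$$u_f(X')<f(z)+\varepsilon+\eta. \tag{7}$$

If $z$ lies in a listed box, then (6) applies to this box by (3) and yields (7). Otherwise (1) and (5) give $f(z)>\widetilde v+\varepsilon\ge\ell_f(X')>u_f(X')-\eta$, which also yields (7).

Second, the inclusion test has failed although $u_\omega(X')<\delta+\eta\le\delta_{\max}$ by (5) and (4). Hence some listed box $\check Y$ satisfies

$$\ell_\omega(\check Y)<0\qquad\text{and}\qquad\ell_f(\check Y)<u_f(X')-\varepsilon_{\max}.$$

From (7) and (4) we get $\ell_f(\check Y)<c$, so that $\check Y\in\mathcal C$. By (3) we may apply (6) to $\check Y$, and we arrive at the contradiction

$$u_f(X')<\ell_f(\check Y)+\varepsilon+\eta\le\ell_f(\check Y)+\varepsilon_{\max}<u_f(X').$$

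**Part 3: Count the iterations.**

By Part 2, each execution of Step 4 bisects a node with gap at least $\eta/2$. No node is bisected twice, so at most $N(\eta/2)$ iterations branch, and this number is finite by Lemma 3.1. Each of them increases $|\mathcal W|$ by at most two, while every other iteration decreases $|\mathcal W|$ by one. Since initially $|\mathcal W|=1$, there are at most $2N(\eta/2)+1$ other iterations. □

## 4 Complements

### 4.1 Infeasible problems and the tolerance condition

For infeasible problems, [8, Rem. 4.2] obtains termination if $\delta_{\max}<\min_{x\in X}\omega(x)$ and makes no statement otherwise. This restriction can be dropped.

**Corollary 4.1.** *Suppose that the bounding procedures are convergent and monotone, that (PR) is used, and that $\Omega=\emptyset$. Then ICGO terminates for all tolerances admitted in Algorithm 1.*

*Proof.* In the proof of Theorem 3.2, replace (2) by any choice $c>\max_{x\in X}f(x)$. Omit (7) and the two conditions on $z$ in (3) and (4). We still have $m>0$, because $\omega$ is positive on $X$. The point $z$ served only to show $\ell_f(\check Y)<c$, which now holds for every box. □

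In contrast, the inequality $\varepsilon_{\max}>\varepsilon+\sigma$ in Theorem 3.2 cannot be made nonstrict.

**Example 4.2.** Let $X=[0,2]$, $f(x)=x$ and $\omega(x)=\min\{0,1-x\}$, so that $v=0$ and $v_<=\sigma=1$. Take $\varepsilon=\delta=0$ and $\varepsilon_{\max}=\delta_{\max}=1$. Let $\ell_\omega(B)=\min_{x\in B}\omega(x)-\operatorname{diag}(B)$, and let the other three bounds be exact. All four procedures are convergent and monotone.

We always have $\widetilde v>1$, so a box $X'=[a,b]$ with $a\le1<b$ is never discarded. Nor does it pass the inclusion test: by (1) some listed box $Y$ contains $0$, and $\ell_{\psi_1}(Y,X')=\max\{\ell_\omega(Y),1-b\}<0$. The box $X$ has this form, and so does one half of every box of this form. Thus $\mathcal W$ never becomes empty.

### 4.2 The output

For completeness we also verify the description of the output from [8]. For $\varepsilon\ge\delta\ge0$, the set $\mathcal R_{\varepsilon,\delta}$ consists of the points $s\in X$ with $\omega(s)\le\delta$ that are $\varepsilon$-minimal for $\psi_\varepsilon(\cdot,s)$ on $X$. Since $\omega(s)\le\delta$ implies $\psi_\varepsilon(s,s)=\varepsilon$, the last requirement says that $\psi_\varepsilon(x,s)\ge0$ for all $x\in X$. Equivalently, $f(s)\le f(x)+\varepsilon$ holds for all $x\in\Omega_<$. Therefore

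$$\mathcal R_{\varepsilon,\delta}=\{s\in X\mid\omega(s)\le\delta,\ f(s)\le v_<+\varepsilon\}. \tag{8}$$

In particular, this set contains all global minimal points of $P$.

**Proposition 4.3** ([8, Sec. 3]). *If ICGO terminates, then*

$$\mathcal R_{\varepsilon,\delta}\subseteq\bigcup_{B\in\mathcal O}B\subseteq\mathcal R_{\varepsilon_{\max},\delta_{\max}}.$$

*Proof.* The first inclusion follows from (1), (8), $\widetilde v\ge v_<$ and $\mathcal W=\emptyset$.

Each box in $\mathcal O$ is contained in a box $X'$ that has passed the inclusion test. Consider the moment of this test. If a Slater point $x$ lies in a listed box $Y$, then $\ell_\omega(Y)<0$, and the test gives

$$u_f(X')\le\ell_f(Y)+\varepsilon_{\max}\le f(x)+\varepsilon_{\max}.$$

Any other Slater point $x$ satisfies $f(x)>\widetilde v$ by (1). In this case $\widetilde v=f(\widetilde y)$ for a Slater point $\widetilde y$, which lies in a listed box, again by (1). Hence $u_f(X')\le f(\widetilde y)+\varepsilon_{\max}<f(x)+\varepsilon_{\max}$.

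Taking the infimum over $x\in\Omega_<$ yields $u_f(X')\le v_<+\varepsilon_{\max}$. Together with $u_\omega(X')\le\delta_{\max}$ and (8), this shows the second inclusion. □

## 5 Final remarks

The objects $z$, $c$, $\mathcal C$ and $\eta$ are chosen without reference to a run. The bound in Theorem 3.2 therefore holds simultaneously for all choices of $X'$, $\widehat Y$, $\widehat y$ and longest edges that the method permits. It is a theoretical bound, since the choice of $\eta$ uses information on $v$ and $v_<$.

Monotonicity and convergence enter only through Lemma 3.1. The conclusion of that lemma is immediate if $g(B)$ tends to zero uniformly with $\operatorname{diag}(B)$, for instance if $g(B)\le L\operatorname{diag}(B)^p$ with constants $L,p>0$. For such bounding procedures, Theorem 3.2 and Corollary 4.1 hold without monotonicity.

## References

[1] Bagirov, A., Karmitsa, N., Mäkelä, M.M.: Introduction to Nonsmooth Optimization: Theory, Practice and Software. Springer, Cham (2014)

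[2] Diestel, R.: Graph Theory, *Graduate Texts in Mathematics*, vol. 173. Springer, Berlin (2025)

[3] Horst, R., Tuy, H.: Global Optimization: Deterministic Approaches, 3rd edn. Springer, Berlin (1996)

[4] Kirst, P., Füllner, C.: On the use of restriction of the right-hand side in spatial branch-and-bound algorithms to ensure termination. Computational Optimization and Applications (2025). doi:10.1007/s10589-025-00652-5

[5] Kirst, P., Stein, O., Steuermann, P.: Deterministic upper bounds for spatial branch-and-bound methods in global minimization with nonconvex constraints. TOP **23**(2), 591–616 (2015)

[6] König, D.: Über eine Schlussweise aus dem Endlichen ins Unendliche. Acta Scientiarum Mathematicarum (Szeged) **3**, 121–130 (1927)

[7] Schöbel, A., Scholz, D.: The theoretical and empirical rate of convergence for geometric branch-and-bound methods. Journal of Global Optimization **48**(3), 473–495 (2010)

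[8] Schwarze, S., Stein, O., Kirst, P., Rodestock, M.: The improvement function in branch-and-bound methods for complete global optimization. Preprint, Optimization Online, version of December 16, 2025. https://optimization-online.org/?p=30132

[9] Schwarze, S., et al.: A branch-and-bound algorithm for the computation of optimal point mappings of parametric optimization problems. Preprint, Optimization Online
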